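# Above the Stability Threshold, Gradient Clipping Needs Time Almost Linear in the Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Tucat et al. (2024) proved that regularized gradient clipping, $\delta$-GClip, trains wide and deep networks at a geometric rate that is independent of the width, provided the learning rate $\eta$ is small. We determine how far $\eta$ can be raised. Let $\lambda_1$ be the top eigenvalue of the limiting tangent kernel. The guarantee extends to every $\eta<2/\lambda_1$. For every $\eta>2/\lambda_1$ and all small $\delta\ge0$, we prove that the loss of a network of width $m$ and any depth stays between two positive constants for $m^{1-o(1)}$ steps, although the PL\* inequality holds at all of these iterates. The exponent is optimal at every depth. For a class of smooth homogeneous networks with any number of samples, we also prove that the plateau ends: $\delta$-GClip with small $\delta$ drives the loss to zero at every learning rate, and above the threshold it needs $\Theta(m)$ steps to make the loss small.

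## 1 Introduction

A central aim of the theory of deep learning is to explain why first-order methods minimize non-convex training losses. For wide networks and small steps the explanation is by now standard. The tangent kernel barely moves (Jacot et al., 2018), so the loss satisfies the PL\* inequality $\|\nabla\mathcal L\|^2\ge\mu\mathcal L$ near the initialization (Liu et al., 2022), and so it decays geometrically.

Tucat et al. (2024) carried this argument over to a form of gradient clipping. Their proof needs a learning rate below the reciprocal of the smoothness constant of the loss, and at such a rate plain gradient descent converges too. In practice, clipping is used to make larger learning rates safe. Since clipping keeps the residual bounded and width keeps the kernel positive definite, one might expect the guarantee to survive at these rates. We show that it does not, and that extra width then slows training down.

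### Summary of Results

We study the following algorithm of Tucat et al. (2024).

**Definition 1 ($\delta$-GClip).** Given $\eta,\gamma>0$ and $\delta\in[0,1]$, iterate
$$w_{t+1}=w_t-h_t\nabla\mathcal L(w_t),\qquad h_t=H(\|\nabla\mathcal L(w_t)\|),\qquad H(N)=\eta\min\{1,\max\{\delta,\gamma/N\}\},$$
where $H(0)=\eta$.

We include the endpoints $\delta=0$ (standard clipping) and $\delta=1$ (gradient descent). We call $\eta\delta$ the *floor* of the step size.

Informally, our main result is this: *if the learning rate is above the stability threshold and the floor is below it, a deep network of width $m$ stays on a loss plateau for almost $m$ steps.* The result applies to every non-degenerate dataset under the usual random initialization. We complement it with upper bounds of order $m$ that restrict only the floor and allow any $\eta$.

### Organization

Section 2 states the theorems and Section 3 compares them with earlier work. Section 4 proves the lower bound, and Section 5 lists what remains open. The upper bounds and an example of divergence are proved in Appendix A.

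**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors, including the vector of all weights, and spectral for matrices. Closed balls are written $B(w,R)$, and $\odot$ is the entrywise product. We put $\varepsilon=m^{-1/2}$. Asymptotics are as $m\to\infty$ with the depth, data and hyperparameters fixed.

## 2 The Main Results

The data are $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i\le n$. For a network $f$ put
$$F(w)=(f(w;x_i))_{i\le n},\qquad \mathcal L(w)=\tfrac12\|F(w)-y\|^2,\qquad K(w)=DF(w)DF(w)^\top .$$
In both settings below, $K(w_0)$ converges in probability to a deterministic matrix $K_*$, and $F(w_0)$ converges in law to some $\mathcal N(0,\Sigma)$. We write $\lambda_1=\lambda_{\max}(K_*)$. This eigenvalue need not be simple.

### 2.1 The Lower Bound

We take the networks of Tucat et al. with equal widths, a linear output and an infinitely differentiable activation.

**Definition 2 (Deep networks).** Let $L\ge1$. Let $\sigma\in C^\infty(\mathbb R)$ have bounded derivatives of every order $k\ge1$. Define
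$$z^1=\frac{W^{(1)}x}{\sqrt d},\qquad \alpha^l=\sigma(z^l),\qquad z^l=\frac{W^{(l)}\alpha^{l-1}}{\sqrt m}\ \ (2\le l\le L),\qquad f(w;x)=\frac{\langle a,\alpha^L\rangle}{\sqrt m},$$
with $z^l,a\in\mathbb R^m$. All weights are trained, and they are initialized as independent $\mathcal N(0,1)$ variables. We assume $\Sigma\succ0$.

Admissible activations include tanh, sigmoid, softplus, GELU and the identity. The condition $\Sigma\succ0$ holds, for example, for analytic non-polynomial $\sigma$ and pairwise non-parallel inputs of equal norm (Du et al., 2019). It implies $K_*\succeq\Sigma\succ0$.

**Theorem 2.1 (Clipping stalls above $2/\lambda_1$).** *Run $\delta$-GClip on a network of Definition 2, and fix $\zeta\in(0,1)$.*

*(a) Suppose $\eta\lambda_1<2$. There is $c>0$ such that for all large $m$, with probability at least $1-\zeta$, we have $\mathcal L(w_t)\le(1-c)^t\mathcal L(w_0)$ for all $t$.*

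*(b) Suppose*
$$\eta\delta\lambda_1<2<\eta\lambda_1\qquad\text{and}\qquad\eta\delta\lambda_1\ne1.\tag{1}$$
*There is $c>0$ such that for every $\kappa\in(0,1)$ and all large $m$, with probability at least $1-\zeta$,*
$$c\le\mathcal L(w_t)\le 1/c\quad\text{and}\quad\|\nabla\mathcal L(w_t)\|^2\ge\lambda_{\min}(K_*)\,\mathcal L(w_t)\qquad\text{for all }t\le m^{1-\kappa}.$$

**Remark.** Part (a) is a routine lazy-training argument, included to locate the threshold. The contribution is part (b). At the excluded value $\eta\delta\lambda_1=1$, a single step at the floor annihilates the top eigencomponent of the limiting residual.

### 2.2 Matching Upper Bounds

**Definition 3 (Homogeneous networks).** Let $f(w;x)=m^{-1/2}\sum_{j=1}^m\phi(\theta_j;x)$ with $\theta_j\in\mathbb R^D$. We assume the following.

- Each $\phi(\cdot;x_i)$ is positively homogeneous of degree $p\ge2$, is odd in the first coordinate of $\theta$, and has locally Lipschitz second derivatives away from $0$.
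- The $n$ functions $\phi(\cdot;x_i)$ are linearly independent.
- The $\theta_j$ are initialized independently from a law $\nu$. Its support is compact and contains a neighbourhood of $0$, and it is invariant under changing the sign of the first coordinate.

The main example is one hidden layer with $\phi((a,b);x)=a\max\{\langle b,x\rangle,0\}^k$ for an integer $k\ge3$, non-zero pairwise non-parallel inputs, and uniform or truncated Gaussian initialization. Linear independence holds there because each function is singular on its own hyperplane. The unit $\phi$ may also be a deep homogeneous network of fixed size.

Linear independence gives $\Sigma\succ0$ and $K_*\succ0$. The two limits exist by the central limit theorem and the law of large numbers.

**Theorem 2.2 (Convergence at every learning rate).** *Consider either*

- *(A) a network of Definition 2 of any depth, with $\sigma(z)=z$ and $n=1$; or*
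- *(B) a network of Definition 3, with any $n$.*

*There is $\Lambda_0\ge\lambda_1$, independent of $\eta,\gamma,\delta,y$ and $m$, with the following property. Let $\eta,\gamma>0$ be arbitrary, let $\eta\delta\Lambda_0<2$, and fix $\zeta\in(0,1)$. Then there are $C,c>0$ such that for all large $m$, with probability at least $1-\zeta$,*
$$\sum_{t=0}^\infty\mathcal L(w_t)\le Cm .$$
*In case (B), if (1) holds, then on the same event $\mathcal L(w_t)\ge c$ for all $t\le cm$.*

In particular the loss tends to zero, and it exceeds any fixed tolerance for only $O(m)$ steps. By case (A), the exponent $1$ in Theorem 2.1(b) cannot be raised at any depth. In case (B), under (1), the time to reach a small fixed tolerance is $\Theta(m)$.

Some restriction on the floor is necessary.

**Proposition 2.3.** *In Definition 3 take $n=1$, $y=0$, $\phi(a,b)=ab$, and $\nu$ uniform on $[-\sqrt3,\sqrt3]^2$. Theorem 2.2 applies whenever $\eta\delta<1$. If $\eta\delta>2$, then with probability tending to one, $\mathcal L(w_t)\not\to0$ and $\|w_t\|\to\infty$.*

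In this example, for every $\eta>2$, gradient descent diverges while clipping with $\delta<1/\eta$ drives the loss to zero.

## 3 Related Works

**Literature Review of Gradient Clipping.** Zhang et al. (2020) and Koloskova et al. (2023) analyse clipping under relaxed smoothness, with $\eta$ at most a constant over the smoothness parameter. Lobanov and Koloskova (2026) treat stochastic clipping under interpolation. Marshall et al. (2024) study its stability for high-dimensional least squares. We know of no earlier lower bound for clipping that grows with the width of the network.

**Review of Training with Large Learning Rates.** Lee et al. (2019) prove lazy convergence of gradient descent below a critical rate. Just above $2/\lambda_1$, Lewkowycz et al. (2020) describe a catapult, in which the loss grows to order $m$ and the kernel shrinks within about $\log m$ steps. Theorem 2.1 shows that clipping replaces this short phase by one of length almost $m$.

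Meltzer et al. (2023) use the decrease of the weight norm to control the catapult for homogeneous models in a bounded window of learning rates. Theorem 2.2 also uses the weight norm, but only after summing over time, which is what allows arbitrary $\eta$ and labels. Proposition 2.3 adapts the two-variable recursion of Lewkowycz et al. Damian et al. (2023), MacDonald et al. (2025) and MacDonald and Vidal (2026) give local analyses of unclipped descent at the edge of stability.

The closest work is Arora et al. (2022). For a fixed loss, they show that normalized gradient descent with step length $s\to0$ oscillates across the manifold of minima and drifts along it on the time scale $s^{-2}$. Dividing our weights by $\sqrt m$ suggests $s\approx m^{-1/2}$, and hence the time scale $m$. Their theorem does not yield this, because its constants depend on the loss, which here changes with $m$. It also needs an eigengap and injected noise. Our Lemmas 4.2 and 4.3 are counterparts of their invariant sets and of their projection to the manifold, and need neither assumption.

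**Review of Wide Networks at Initialization.** Liu et al. (2022) bound the Hessian of the network by $\tilde O(R^{3L}/\sqrt m)$ on $B(w_0,R)$. Used in our argument, this would control only about $\sqrt m$ steps. To go further we track the largest entries of a hierarchy of vectors, an idea used by Huang and Yau (2020) for gradient flow.

Our probabilistic input is the following. Write $A_l=W^{(l)}/\sqrt m$ for $2\le l\le L$, and let a subscript $i$ denote evaluation at $x_i$. A *program vector* is obtained from the initial values of $a,z_1^1,\dots,z_n^1$ by a fixed finite sequence of entrywise products, entrywise applications of the $\sigma^{(k)}$ with $k\ge0$, and multiplications by the initial $A_l$ or $A_l^\top$.

**Theorem 3.1 (Yang, 2020, Theorem 2.10).** *For program vectors $\mathbf p^1,\dots,\mathbf p^k$ and polynomially bounded $\psi:\mathbb R^k\to\mathbb R$, the average $\frac1m\sum_{j}\psi(\mathbf p^1_j,\dots,\mathbf p^k_j)$ converges almost surely to a finite constant.*

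Take $\psi$ to be arbitrarily high powers, and use the standard bound on the norm of a Gaussian matrix. Since there are countably many programs, almost surely
$$\|\mathbf p\|_\infty\le m^{o(1)}\ \text{ for every program vector }\mathbf p,\qquad\|A_l(w_0)\|\le3\ \text{ for large }m.\tag{2}$$
The theorem also gives $K(w_0)\to K_*$. It gives the Gaussian limit of $F(w_0)$ as well, since $F(w_0)$ is conditionally Gaussian with covariance $\langle\alpha_i^L,\alpha_j^L\rangle/m$.

## 4 Proof of the Main Result

Along the trajectory write
$$r_t=F(w_t)-y,\quad K_t=K(w_t),\quad v_t=-h_tr_t,\quad u_t=K_t^{-1}r_t,\quad \xi_t=u_{t+1}-u_t-v_t .$$
Then $w_{t+1}=w_t+DF(w_t)^\top v_t$.

We show that the residual cannot become small while $K_t$ is near $K_*$. We also show that $v_t$ is almost the increment of the bounded sequence $u_t$. The steps therefore almost cancel, and $K_t$ moves very slowly.

### 4.1 Preparatory Lemmas

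The first three lemmas do not depend on the architecture.

**Lemma 4.1 (One-step estimates).** *Fix $M_0$ and $0<\lambda\le\Lambda$ with $\eta\delta\Lambda<2$. There are $C,\beta_0>0$, depending only on $M_0,\lambda,\Lambda,\eta,\gamma,\delta$, such that the following holds. Let $\|r_0\|\le M_0$ and $\beta\le\beta_0$. Suppose that for each $t<T$ we have $\lambda I\preceq K_t\preceq\Lambda I$ and that $DF$ is $\beta$-Lipschitz on $B(w_t,C)$. Then for all $t<T$:*

1. *$\|r_{t+1}\|$, $\|v_t\|$, $\|w_{t+1}-w_t\|$ and $1/h_t$ are at most $C$. Also $K_{t+1}\succeq\lambda I/2$ and $\|u_t\|,\|u_{t+1}\|\le C\|v_t\|$.*
2. *$\|K_{t+1}-K_t\|\le C\beta\|v_t\|$. Both $e_t:=r_{t+1}-r_t-K_tv_t$ and $\xi_t$ have norm at most $C\beta\|v_t\|^2$.*
3. *If $h_t\|K_t\|\le2-c$ with $c>0$, then $\|r_{t+1}\|\le\|r_t\|-(\min\{\lambda,c/\eta\}-C\beta)\|v_t\|$.*

At infinite width the residual follows the map $\Phi(r)=r-H(\|K_*^{1/2}r\|)K_*r$. Call a finite sequence an *$\omega$-orbit* if $\|r_{t+1}-\Phi(r_t)\|\le\omega$ throughout. Let $U_\omega$ be the interior of the set of starting points all of whose $\omega$-orbits satisfy $\|r_t\|\ge\omega$ throughout.

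**Lemma 4.2 (Perturbed orbits avoid zero).** *Suppose $K_*\succ0$ and (1) holds. As $\omega\downarrow0$, the sets $U_\omega$ increase to a set of full Lebesgue measure.*

**Lemma 4.3 (Summation by parts).** *Let $X_v$ be vector fields depending linearly on $v\in\mathbb R^n$, and put $Y_{u,v}=DX_u\,X_v$. Let $\theta_{t+1}=\theta_t+\varepsilon X_{v_t}(\theta_t)$. Suppose that for unit $u,v$, on each segment $[\theta_t,\theta_{t+1}]$ with $t<T$, the field $X_v$ is $C^1$ with $\|X_v\|\le G$ and $\|DX_v\|\le\ell$, and $Y_{u,v}$ is $\ell^2$-Lipschitz. Then*
$$\Big\|\theta_T-\theta_0+\sum_{t<T}\big(\varepsilon X_{\xi_t}+\varepsilon^2Y_{u_{t+1},v_t}\big)(\theta_t)\Big\|\le\varepsilon G\Big(\|u_0\|+\|u_T\|+\varepsilon^2\ell^2\sum_{t<T}\|u_{t+1}\|\|v_t\|^2\Big).$$

For the deep network we take $X_v=\sqrt m\,DF^\top v$. We write $X_i$ and $Y_{ij}$ when the indices are standard basis vectors. Put
$$b_i^L=\sigma'(z_i^L)\odot a,\qquad b_i^{l}=\sigma'(z_i^l)\odot A_{l+1}^\top b_i^{l+1}.$$
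The blocks of $X_i$ belonging to $a$, to $W^{(l)}$ with $l\ge2$, and to $W^{(1)}$ are respectively
$$\alpha_i^L,\qquad\varepsilon\,b_i^l(\alpha_i^{l-1})^\top,\qquad b_i^1x_i^\top/\sqrt d .$$
Differentiation along $X_j$ obeys the product and chain rules, starting from
$$\dot a=\alpha_j^L,\qquad \dot A_l=b_j^l(\alpha_j^{l-1})^\top/m,\qquad \dot z_i^1=\langle x_i,x_j\rangle b_j^1/d.$$

Hence every block of every $X_i$ and $Y_{ij}$ is a finite linear combination of terms $\mathbf p$, $\varepsilon\mathbf p\mathbf q^\top$ or $\mathbf px_i^\top$, in the same three positions. The vectors $\mathbf p,\mathbf q$ are computed from $a$ and the $z_i^1$ by finitely many operations of the forms
$$\text{linear combination},\qquad\mathbf p\odot\mathbf q,\qquad\sigma^{(k)}(z_i^l),\qquad A_l\mathbf p,\qquad A_l^\top\mathbf p,\qquad\tfrac1m\langle\mathbf p,\mathbf q\rangle\,\mathbf s.\tag{3}$$
Fix this computation, which does not depend on $m$. Let $\mathcal V$ be the list of all vectors in it, including the intermediate ones. Call $w$ *$\Gamma$-delocalized* if $\|A_l\|\le\Gamma$ for all $l$ and $\|\mathbf p(w)\|_\infty\le\Gamma$ for all $\mathbf p\in\mathcal V$.

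**Lemma 4.4 (Delocalized points).** *There is $C_0\ge1$, independent of $m$, such that the following hold for all $\Gamma\ge2$.*

1. *If $w$ is $\Gamma$-delocalized and $\|w'-w\|\le\Gamma$, then $w'$ is $\Gamma^{C_0}$-delocalized.*
2. *Let $V$ be $X_v$ or $Y_{u,v}$ with unit $u,v$. If $w$ and $w'$ are $\Gamma$-delocalized, then $\|V(w)\|\le\Gamma^{C_0}\sqrt m$ and $\|V(w)-V(w')\|\le\Gamma^{C_0}\|w-w'\|$.*

**Lemma 4.5 (Picard iterates stay delocalized).** *Assume (2), and fix $\kappa\in(0,1)$. Let $V_0,\dots,V_{T-1}$ be linear combinations of the $X_i$ and $Y_{ij}$. Suppose the absolute values of all their coefficients sum to at most $m^{-\kappa/2}$. Define*
$$w_t^0=w_0,\qquad w_t^{k+1}=w_0+\sum_{s<t}V_s(w_s^k).$$
*For each fixed $k$, the points $w_t^k$ are $m^{o(1)}$-delocalized, uniformly in $T$, in $t\le T$ and in the coefficients.*

Because of the uniformity, the coefficients may depend on $w_0$ in any way.

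### 4.2 Proof of Theorem 2.1

We work on the almost sure event that (2) holds and $K_0\to K_*$. Put $\lambda=\lambda_{\min}(K_*)/2$ and $\ell=m^{\kappa/8}$, and define $\Gamma$ by $\Gamma^{C_0^2}=\ell$. For large $m$, the point $w_0$ is $\Gamma$-delocalized.

By Lemma 4.4, on the ball of radius $\Gamma$ around any $\Gamma$-delocalized point, the fields $X_v$ and $Y_{u,v}$ with unit indices are $\ell$-Lipschitz and bounded by $\ell\sqrt m$. In particular, $DF$ is $\varepsilon\ell$-Lipschitz there.

**Part (a).** Take $\kappa=1/2$ and $\Lambda\in(\lambda_1,2/\eta)$. Choose $M_0$ so that $\|r_0\|\le M_0$ with probability at least $1-\zeta/2$. On $B(w_0,\Gamma)$ we have $K=K_*+o(1)$.

While the iterates stay in $B(w_0,\Gamma-C)$, Lemma 4.1(3) gives $\|r_{t+1}\|\le\|r_t\|-c'\|v_t\|$ for a constant $c'>0$. The path then has length at most $\sqrt\Lambda M_0/c'=O(1)$, so it never leaves this ball. The geometric rate follows from $\|v_t\|\ge\|r_t\|/C$.

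**Part (b).** Choose $\Lambda>\lambda_1$ with $\eta\delta\Lambda<2$. The limit law $\mathcal N(-y,\Sigma)$ of $r_0$ has a density. By Lemma 4.2 and the portmanteau theorem, there are $M_0$ and $\omega$ such that, for large $m$, with probability at least $1-\zeta/2$,
$$\|r_0\|<M_0\quad\text{and}\quad r_0\in U_\omega .$$
On this event we prove, by induction on $T\le m^{1-\kappa}$, that
$$w_T\text{ is }\Gamma\text{-delocalized}\quad\text{and}\quad\|K_T-K_0\|\le m^{-\kappa/8}.\tag{4}$$
All implied constants below are independent of $T$.

Suppose (4) holds at all times before $T$. Lemma 4.1 applies with $\beta=\varepsilon\ell$. So $u_t$ and $v_t$ are $O(1)$, $\xi_t=O(\varepsilon\ell)$, and $\|X_v\|=O(\sqrt m)$ along the steps for unit $v$. Since $\ell^2T/m\le1$, Lemma 4.3 gives, for $t\le T$,
$$w_t=w_0+\sum_{s<t}V_s(w_s)+O(1),\qquad V_s:=-\varepsilon X_{\xi_s}-\varepsilon^2Y_{u_{s+1},v_s}.\tag{5}$$
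The absolute values of the coefficients of the $V_s$ sum to $O(T\ell/m)\le m^{-\kappa/2}$.

Let $w_t^k$ be the Picard iterates of Lemma 4.5 for these fields, and put $D_k=\max_{t\le T}\|w_t-w_t^k\|$. For $s<T$ and fixed $k$, both $w_s$ and $w_s^k$ are $\Gamma$-delocalized. So (5) and Lemma 4.4(2) give
$$D_0\le m^{1/2-3\kappa/8}+O(1),\qquad D_{k+1}\le m^{-3\kappa/8}D_k+O(1).$$
For $k=\lceil2/\kappa\rceil$ this yields $D_k=O(1)$. Thus $w_T$ lies within $O(1)$ of an $m^{o(1)}$-delocalized point. By Lemma 4.4(1) it is itself $m^{o(1)}$-delocalized, and hence $\Gamma$-delocalized.

Lemma 4.4(2) now gives
$$\|DF(w_T)-DF(w_0)\|\le\varepsilon\ell D_0=O(m^{-\kappa/4}).$$
Therefore $\|K_T-K_0\|=O(m^{-\kappa/4})$, which completes the induction.

For $t\le m^{1-\kappa}$ we thus have $\|r_t\|=O(1)$ and $K_t=K_*+o(1)$, uniformly in $t$. The first bound gives the upper bound on the loss. The second gives the PL\* inequality, because $\|\nabla\mathcal L(w_t)\|^2=r_t^\top K_tr_t$. Finally, $H$ is uniformly continuous, so
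$$r_{t+1}=r_t-H\big(\|K_t^{1/2}r_t\|\big)K_tr_t+e_t=\Phi(r_t)+o(1).$$
For large $m$ the residuals form an $\omega$-orbit starting in $U_\omega$. Hence $\mathcal L(w_t)\ge\omega^2/2$ for all $t\le m^{1-\kappa}$. ∎

### 4.3 Proofs of the Lemmas

**Proof of Lemma 4.1.** Put $M_1=\eta\gamma\Lambda/\sqrt\lambda$ and $M=\max\{M_0,(2+\eta\Lambda)M_1\}$. Assume inductively that $\|r_t\|\le M$. Then
$$\|v_t\|\le\eta M,\qquad\|w_{t+1}-w_t\|\le\sqrt\Lambda\|v_t\|,\qquad h_t\ge H(\sqrt\Lambda M)>0.$$
For $C$ large, the step lies in $B(w_t,C)$. Hence $\|e_t\|\le\beta\Lambda\|v_t\|^2/2$ and $\|DF(w_{t+1})-DF(w_t)\|\le\beta\sqrt\Lambda\|v_t\|$. This bounds $K_{t+1}-K_t$, and gives $K_{t+1}\succeq\lambda I/2$ for small $\beta_0$.

The bounds on $u_t$ and $u_{t+1}$ follow from $\|r_t\|=\|v_t\|/h_t$. The bound on $\xi_t$ follows from the identity
$$K_t\xi_t=e_t-(K_{t+1}-K_t)u_{t+1}.\tag{6}$$
If $h_t\|K_t\|\le2-c$, then
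$$\|I-h_tK_t\|\le\max\{1-h_t\lambda,\,1-c\}\le1-h_t\min\{\lambda,c/\eta\}.$$
This proves item 3.

It remains to show $\|r_{t+1}\|\le M$. If $\|r_t\|\ge M_1$, then $\|\nabla\mathcal L(w_t)\|\ge\eta\gamma\Lambda$. So $h_t\Lambda\le\max\{\eta\delta\Lambda,1\}<2$, and item 3 gives $\|r_{t+1}\|\le\|r_t\|$ for small $\beta_0$. Otherwise $\|r_{t+1}\|\le(1+\eta\Lambda)M_1+\|e_t\|\le M$. ∎

**Proof of Lemma 4.2.** The sets $U_\omega$ increase as $\omega$ decreases, by their definition. Use the coordinates $g=K_*^{1/2}r/\gamma$, which change distances only by constant factors. Let $\mu_1>\mu_2>\cdots$ be the distinct eigenvalues of $\eta K_*$, with spectral projections $P_j$. With $\chi(N)=\min\{1,\max\{\delta,1/N\}\}$, the map becomes
$$P_j\Phi(g)=\big(1-\mu_j\chi(\|g\|)\big)P_jg .$$

*Step 1: absorbing balls.* Suppose $\mu_j\ge2$, and let $E_j$ be the range of $\sum_{i\ge j}P_i$. We claim that
$$\|\Phi(g)\|<\max\{\|g\|,\ \mu_j-\tfrac12\}\qquad\text{for }g\in E_j.\tag{7}$$
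Let $N=\|g\|$. If $N>\mu_j/2$, then $\mu_j\chi(N)<2$, so all multipliers on $E_j$ lie in $(-1,1)$. If $N\le\mu_j/2$, then $\chi(N)=\min\{1,1/N\}$ and $\mu_j\chi(N)\ge2$. In that case $\|\Phi(g)\|\le\mu_j\min\{N,1\}-N\le\mu_j-1$. This proves (7).

By compactness, (7) holds with a uniform margin on bounded sets. So a bounded sequence in $E_j$ that follows $\Phi$ up to errors tending to zero eventually stays in the ball of radius $\mu_j-\frac12$.

Let $\mathcal B=B(0,\mu_1-\frac12)$. Every orbit enters $\mathcal B$, and $\Phi$ maps $\mathcal B$ into its interior. On $\mathcal B$ we have $|1-\mu_1\chi|\ge q:=1/(2\mu_1-1)$.

*Step 2: the subspace $\{P_1g=0\}$ repels.* For $g\in\mathcal B$ put $g_t=\Phi^t(g)$ and
$$\pi_k(g)=\prod_{t<k}\big|1-\mu_1\chi(\|g_t\|)\big|>0.$$
We claim that $\sup_k\pi_k(g)=\infty$ whenever $P_1g=0$. If $g_t\to0$, the factors are eventually $\mu_1-1>1$, and the claim follows.

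Otherwise let $j\ge2$ be the least index with $P_jg_t\not\to0$. Then $\mu_j\ge2$, since otherwise the $j$-th component would contract uniformly on $\mathcal B$. The projection of $g_t$ to $E_j$ follows $\Phi$ up to errors tending to zero. By Step 1 there is $t_0$ such that $\|g_t\|\le\mu_j$, and hence $\mu_j\chi(\|g_t\|)\ge1$, for all $t\ge t_0$. At these times $|1-\mu_1\chi|\ge(\mu_1/\mu_j)|1-\mu_j\chi|$. Therefore
$$\pi_k(g)\ge\pi_{t_0}(g)\,(\mu_1/\mu_j)^{k-t_0}\,\frac{\|P_jg_k\|}{\|P_jg_{t_0}\|},$$
which is unbounded.

*Step 3: robustness.* We use the compactness argument familiar from robust permanence in population dynamics (Schreiber, 2000). The $\pi_k$ are continuous. So there are $k_0$ and $c_0>0$ such that every $g\in\mathcal B$ with $\|P_1g\|\le c_0$ has $\pi_k(g)\ge2$ for some $1\le k\le k_0$.

For $0<c\le qc_0/2$ let $\mathcal B_c=\{g\in\mathcal B:\|P_1g\|\ge c\}$. Every $g\in\mathcal B_c$ satisfies $\|P_1\Phi^k(g)\|\ge2c$ for some $1\le k\le k_0$; when $\|P_1g\|>c_0$, take $k=1$. Until that time, $\|P_1\Phi^t(g)\|\ge q^{k_0}c$.

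For small $\omega$, every $\omega$-orbit starting in $\mathcal B$ stays in $\mathcal B$. By uniform continuity, one that starts in $\mathcal B_c$ returns to $\mathcal B_c$ within $k_0$ steps, and has norm at least $q^{k_0}c/2$ in between. So it keeps this lower bound throughout.

*Step 4: almost every starting point.* Suppose $P_1\Phi^t(g)\ne0$ for all $t$. Then the orbit of $g$ reaches the interior of some $\mathcal B_c$ in finitely many steps, without passing through $0$. By continuity and Step 3, the starting point lies in some $U_\omega$.

The condition can fail only if $P_1g=0$, which is a null set, or if $\mu_1\chi=1$ somewhere on the orbit. If $\mu_1\delta>1$, the latter is impossible. If $\mu_1\delta<1$, it means that the orbit meets the sphere $\|g\|=\mu_1$. By (7), all earlier points of such an orbit have norm greater than $\mu_1$.

In the region $\|g\|>\mu_1$, off the null set $\|g\|=1/\delta$, the map $\Phi$ is smooth and $\|D\Phi-I\|\le\mu_1\chi<1$. So $\Phi$ is a local diffeomorphism there, and preimages of null sets are null. The exceptional starting points therefore form a null set. ∎

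**Proof of Lemma 4.3.** Put $\bar\theta_t=\theta_t-\varepsilon X_{u_t}(\theta_t)$. Writing $u=u_{t+1}$ and $v=v_t$, we have exactly
$$\bar\theta_{t+1}-\bar\theta_t=-\varepsilon X_{\xi_t}(\theta_t)-\varepsilon\big[X_u(\theta_{t+1})-X_u(\theta_t)\big].$$
The bracket is the average of $\varepsilon DX_u(\theta)X_v(\theta_t)$ over $\theta\in[\theta_t,\theta_{t+1}]$. Moreover,
$$DX_u(\theta)X_v(\theta_t)-Y_{u,v}(\theta_t)=\big[Y_{u,v}(\theta)-Y_{u,v}(\theta_t)\big]+DX_u(\theta)\big[X_v(\theta_t)-X_v(\theta)\big].$$
This has norm at most $2\ell^2\|u\|\|v\|\|\theta-\theta_t\|$, and the average of $\|\theta-\theta_t\|$ is at most $\varepsilon G\|v\|/2$. Sum over $t$ and use $\|\bar\theta_t-\theta_t\|\le\varepsilon G\|u_t\|$ at both ends. ∎

**Proof of Lemma 4.4.** Let primes denote values at $w'$. Under the hypothesis of either item, we show by induction along $\mathcal V$ that
$$\|\mathbf p'-\mathbf p\|\le\Gamma^{O(1)}\|w'-w\|\qquad\text{and}\qquad\|\mathbf p'\|_\infty\le\Gamma^{O(1)}.$$
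In item 1 the second bound follows from the first, and in item 2 it is assumed.

For the first bound we check the operations (3). Each $\sigma^{(k)}$ is Lipschitz. For products,
$$\|\mathbf p'\odot\mathbf q'-\mathbf p\odot\mathbf q\|\le\|\mathbf p'\|_\infty\|\mathbf q'-\mathbf q\|+\|\mathbf q\|_\infty\|\mathbf p'-\mathbf p\|.$$
Since $\|A_l'-A_l\|\le\varepsilon\|w'-w\|$, we also have
$$\|A_l'\mathbf p'-A_l\mathbf p\|\le\|\mathbf p'\|_\infty\|w'-w\|+\Gamma\|\mathbf p'-\mathbf p\|,$$
and likewise for transposes. The last operation in (3) is trilinear of norm $1/m$, and its arguments have norm at most $\Gamma^{O(1)}\sqrt m$. This completes the induction and proves item 1.

Item 2 follows from the form of the blocks, since $(\mathbf p,\mathbf q)\mapsto\varepsilon\mathbf p\mathbf q^\top$ is bilinear of norm $\varepsilon$ into the Frobenius norm. ∎

**Proof of Lemma 4.5.** Call a family of vectors in $\mathbb R^m$ *tame* if each member can be written as
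$$\sum_{i\le N}c_i\mathbf p_i+\mathbf e,\qquad|c_i|\le m^{o(1)},\quad\|\mathbf e\|\le m^{o(1)}.$$
Here the bounds are uniform over the family. The finite list of program vectors $\mathbf p_i$ is common to the family, and their programs do not depend on $m$. Call the family *small* if in addition $|c_i|\le m^{-\kappa/2+o(1)}$.

Define tame and small families in weight space in the same way. There the $\mathbf p_i$ are replaced by directions with a single non-zero block. That block is $\mathbf p$ for $a$, $\varepsilon\mathbf p\mathbf q^\top$ for $W^{(l)}$ with $l\ge2$, or $\mathbf px_i^\top$ for $W^{(1)}$, where $\mathbf p,\mathbf q$ are program vectors.

We claim that if $w-w_0$ is small, then every vector of $\mathcal V$ is tame at $w$. We use three facts.

(i) By (2), tame vectors have entries of size at most $m^{o(1)}$. So they are closed under sums, entrywise products and the last operation in (3). The initial matrices $A_l(w_0)$ and their transposes preserve both tameness and smallness.

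(ii) We have $A_l(w)-A_l(w_0)=\frac1m\sum_ic_i\mathbf p_i\mathbf q_i^\top+\varepsilon E$, with $|c_i|\le m^{-\kappa/2+o(1)}$ and $\|E\|_F\le m^{o(1)}$. This matrix has norm $o(1)$. It and its transpose send tame vectors to small ones.

(iii) Let $z_0$ be a program vector and let $z-z_0=\Delta+\mathbf e$ be small, where $\Delta=\sum_i c_i\mathbf p_i$. With $J=\lceil1/\kappa\rceil$, Taylor's theorem gives
$$\sigma^{(k)}(z)-\sigma^{(k)}(z_0)=\sum_{j=1}^{J-1}\frac{\sigma^{(k+j)}(z_0)\odot\Delta^{\odot j}}{j!}+\mathbf e',\qquad\|\mathbf e'\|=O\big(\|\mathbf e\|+\sqrt m\,\|\Delta\|_\infty^J\big)\le m^{o(1)}.$$
Expanding the powers of $\Delta$ shows that this difference is small.

Now $a-a(w_0)$ and $z_i^1-z_i^1(w_0)$ are small. For $l\ge2$,
$$z_i^l-z_i^l(w_0)=A_l(w_0)\big(\alpha_i^{l-1}-\alpha_i^{l-1}(w_0)\big)+\big(A_l-A_l(w_0)\big)\alpha_i^{l-1}.$$
By induction on $l$, the three facts show that all these differences are small. Hence every $\sigma^{(k)}(z_i^l)$ is tame. All other operations in (3) preserve tameness, which proves the claim.

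It follows that $w$ is $m^{o(1)}$-delocalized. It also follows that $X_i(w)$ and $Y_{ij}(w)$ are tame in weight space, because $\|\varepsilon\,\mathbf e\mathbf q^\top\|_F\le\|\mathbf e\|\|\mathbf q\|_\infty$.

Finally, induct on $k$. The family $w_t^0-w_0=0$ is small. If the family $w_t^k-w_0$ is small, then $w_t^{k+1}-w_0$ is a linear combination of members of one tame family, with total absolute weight at most $m^{-\kappa/2}$. So it is small too. ∎

## 5 Conclusion

For small $\delta$, the width-independent guarantee for $\delta$-GClip holds below $\eta=2/\lambda_1$ and fails above it. Above the threshold, training takes at least $m^{1-o(1)}$ steps even though the kernel stays well conditioned. For the networks of Theorem 2.2, clipping succeeds at every learning rate within $O(m)$ steps.

Several questions remain open. We have not removed the $o(1)$ for general deep networks, and we have not proved that the plateau ends for deep nonlinear networks of Definition 2. Our smoothness assumptions exclude ReLU. Some constants come from compactness, so we give no explicit dependence on $n$, $L$ or $\eta$.

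## Appendix A. Proofs of the Upper Bounds

We begin with identities that hold for any architecture. Throughout this appendix, $O(\cdot)$ and $o(\cdot)$ are uniform in $T$.

**Lemma A.1.** *In the setting of Lemma 4.1, put $S=\sum_{t<T}h_t\|r_t\|^2$ and $E=1+\beta S$. With all sums over $t<T$, we have $\sum\|v_t\|^2\le\eta S$ and*
$$\sum\|w_{t+1}-w_t\|^2=2S+O(E),\tag{8}$$
$$\sum\langle v_t,F(w_t)\rangle=-S+O(E),\tag{9}$$
$$\sum\|u_{t+1}\|\|v_t\|\le\tfrac32\eta S+O(E).\tag{10}$$

The leading constants do not depend on the lower bound $\lambda$ for the kernel. This is what lets the inductions below close.

*Proof.* The first claim follows from $h_t\le\eta$. Since $v_t=-h_tK_tu_t$, Lemma 4.1 gives, for $k\in\{-1,0,1\}$,
$$u_{t+1}^\top K_{t+1}^ku_{t+1}-u_t^\top K_t^ku_t=-2h_tu_t^\top K_t^{k+1}u_t+h_t^2u_t^\top K_t^{k+2}u_t+O(\beta\|v_t\|^2).$$
The left side telescopes to $O(1)$. For $k=1$ this gives (8), because $h_t^2u_t^\top K_t^3u_t=\|w_{t+1}-w_t\|^2$.

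Put $S_k=\sum h_tu_t^\top K_t^ku_t$, so that $S_2=S$. The cases $k=0$ and $k=-1$ give $S_1\le\frac\eta2S+O(E)$ and $S_0\le\frac\eta2S_1+O(E)$. Hence
$$\sum\|u_t\|\|v_t\|\le S_0/\eta+\eta S/4\le\eta S/2+O(E).$$
Together with $u_{t+1}=u_t+v_t+\xi_t$, this gives (10).

Finally, $\sum v_t=u_T-u_0-\sum\xi_t=O(E)$. Since $F(w_t)=r_t+y$, this gives (9). ∎

In both cases of Theorem 2.2, fix $M_0$ so that $\|r_0\|\le M_0$ with probability at least $1-\zeta/3$. We show by induction that Lemma 4.1 applies for every $T$ with $\beta=O(\varepsilon)$, and that $S=O(m)$. The upper bound then follows from $h_t\ge1/C$.

### A.1 Proof of Theorem 2.2, Case (A)

Write $W^{(L+1)}=a^\top$, $Q=\|W^{(1)}\|_F^2+\|a\|^2$ and $q=d+2$. With probability tending to one, $Q_0\le qm$ and all initial layers have norm at most $3\sqrt m$. Set
$$C_1^2=2q+L(9+3q),\qquad\Lambda_0=(L+1)C_1^{2L}\|x_1\|^2/d,\qquad\lambda=\tfrac14\min\{\lambda_1,1/\eta\}.$$
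The induction hypothesis is that $K_t\ge\lambda$ and $\|W_t^{(l)}\|\le C_1\sqrt m$ for all $l$ and all $t<T$. The output is multilinear in the layers. So $K_t\le\Lambda_0$, and the Hessian of $F$ is $O(\varepsilon)$ on $B(w_t,C)$. Thus Lemma 4.1 applies.

Apply Euler's identity to the first and last layers. With (8) and (9) it gives
$$0\le Q_T\le Q_0+4\sum v_tF(w_t)+\sum\|w_{t+1}-w_t\|^2=Q_0-2S+O(1+\varepsilon S).$$
For large $m$ it follows that $S\le qm$, $Q_T\le2qm$ and $\sum\|w_{t+1}-w_t\|^2\le3qm$.

Next consider the balancedness matrices $W^{(l+1)\top}W^{(l+1)}-W^{(l)}W^{(l)\top}$ (Du et al., 2018). In their increments the first-order terms cancel, because
$$W^{(l+1)\top}\,\nabla_{W^{(l+1)}}F=(\nabla_{W^{(l)}}F)\,W^{(l)\top}.$$
So step $t$ changes each of them by at most $\|w_{t+1}-w_t\|^2$ in norm. Hence $\|W_T^{(l)}\|^2\le\|W_T^{(l+1)}\|^2+(9+3q)m$. Since $\|a_T\|^2\le2qm$, every layer has norm at most $C_1\sqrt m$ at time $T$.

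Finally, let $t_0$ be the last time before $T$ with $K_{t_0}>2\lambda$. It exists because $K_0\to\lambda_1$. For $t_0<t<T$ we have $h_tK_t\le1$, so Lemma 4.1(3) gives $\sum_{t_0\le t<T}|v_t|=O(1)$. By Lemma 4.1(2), $K_T\ge2\lambda-O(\varepsilon)\ge\lambda$. This completes the induction. ∎

### A.2 Proof of Theorem 2.2, Case (B)

Put $\boldsymbol\phi=(\phi(\cdot;x_i))_{i\le n}$. On $\mathbb R^D$ define
$$X_v=\nabla\langle v,\boldsymbol\phi\rangle,\qquad Y_{u,v}=DX_u\,X_v,\qquad Z_{q,u,v}=\langle Y_{q,u},X_v\rangle,$$
all with value $0$ at the origin. Each unit moves by $\theta_{j,t+1}=\theta_{j,t}+\varepsilon X_{v_t}(\theta_{j,t})$, and
$$q^\top K_tq'=\frac1m\sum_j\langle X_q,X_{q'}\rangle(\theta_{j,t}).$$
The maps $X,Y,Z$ are homogeneous of degrees $p-1$, $2p-3$ and $3p-4$, all at least $1$. They are locally Lipschitz away from $0$, and hence Lipschitz on balls.

Let $\iota$ change the sign of the first coordinate. Oddness of $\boldsymbol\phi$ gives
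$$X_v\circ\iota=-\iota X_v,\qquad Y_{u,v}\circ\iota=\iota Y_{u,v},\qquad Z_{q,u,v}\circ\iota=-Z_{q,u,v}.$$

**Constants.** Let $\operatorname{supp}\nu\subset B(0,R)$, and let $\Pi$ be the projection onto $B(0,R+1)$. Choose $\ell$ so that on this ball, for unit indices, $X_v$ is $\ell$-Lipschitz and $Y_{u,v}$ is $\ell^2$-Lipschitz. Put
$$\Lambda_0=\max_{\|\theta\|=\|v\|=1}\|X_v(\theta)\|^2\int\|\theta\|^{2p-2}\,d\nu,\qquad\tau=2\eta R^2.$$
Choose $\Lambda>\Lambda_0$ with $\eta\delta\Lambda<2$.

Let $\mathcal H$ be the set of bijections $\Psi$ of $\mathbb R^D$ that fix $0$ and for which both $\Psi$ and $\Psi^{-1}$ are $e^{2\ell^2\tau}$-Lipschitz. Define
$$2\lambda=\inf_{\Psi\in\mathcal H,\ \|q\|=1}\int\|X_q(\Pi\Psi(\theta))\|^2\,d\nu(\theta).\tag{11}$$
By Arzelà–Ascoli the infimum is attained. If it were zero, some $X_q$ would vanish near $0$, and hence everywhere by homogeneity. This contradicts linear independence, so $\lambda>0$. The use of transported support to exclude degeneracy follows an idea of Chizat and Bach (2018).

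The induction hypothesis is that $\lambda I\preceq K_t\preceq\Lambda I$ and $\max_j\|\theta_{j,t}\|\le R+\frac12$ for all $t<T$. Since $X_v$ is Lipschitz on balls, Lemma 4.1 then applies with $\beta=O(\varepsilon)$.

A step from $\theta\ne0$ has length $O(\varepsilon\|v_t\|\|\theta\|^{p-1})\le\|\theta\|/2$, so it avoids the origin. Along it, $DX_q$ has Lipschitz constant $O(\|\theta\|^{p-3})$ for unit $q$, and so varies by $O(\varepsilon\|v_t\|)$. The Taylor expansions below are therefore uniform in $\theta$. A unit at the origin never moves.

**Step 1: the total loss.** By Euler's identity, (8) and (9),
$$0\le\|w_T\|^2=\|w_0\|^2-(2p-2)S+O(1+\varepsilon S).$$
Thus $S\le R^2m$ for large $m$. By Lemma A.1,
$$\varepsilon^2\sum_{t<T}\|v_t\|^2\le\tau,\qquad\varepsilon^2\sum_{t<T}\|u_{t+1}\|\|v_t\|\le\tau.\tag{12}$$

**Step 2: all units follow one homeomorphism.** Let $\Psi_0$ be the identity, and define
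$$\Psi_{t+1}=(\mathrm{id}-\varepsilon^2Y_{u_{t+1},v_t}\circ\Pi)\circ\Psi_t.$$
Each factor differs from the identity by a map with Lipschitz constant $\varepsilon^2\ell^2\|u_{t+1}\|\|v_t\|\le\frac12$. So (12) gives $\Psi_t\in\mathcal H$ for $t\le T$. Each $\Psi_t$ commutes with $\iota$.

Put $\Xi_t=\varepsilon\sum_{s<t}\|\xi_s\|$. Lemma 4.3, (12) and the discrete Grönwall inequality give
$$\|\theta_{j,t}-\Psi_t(\theta_{j,0})\|=O(\varepsilon+\Xi_t).$$
Let $\rho_m$ be the Wasserstein-1 distance between $\nu$ and the empirical law of the $\theta_{j,0}$. It tends to $0$ in probability. For every $O(1)$-Lipschitz function $\psi$ on $B(0,R+1)$ and every $t\le T$, we obtain
$$\frac1m\sum_j\psi(\theta_{j,t})=\int\psi(\Pi\Psi_t(\theta))\,d\nu(\theta)+O(\rho_m+\varepsilon+\Xi_t).\tag{13}$$

**Step 3: $\Xi_T$ is negligible.** For unit $q,q'$, Taylor expansion gives
$$\langle q,e_t\rangle=\frac{\varepsilon}{2m}\sum_jZ_{q,v_t,v_t}(\theta_{j,t})+O(\varepsilon^2\|v_t\|^3),$$
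$$q^\top(K_{t+1}-K_t)q'=\frac\varepsilon m\sum_j\big(Z_{q,v_t,q'}+Z_{q',v_t,q}\big)(\theta_{j,t})+O(\varepsilon^2\|v_t\|^2).$$
For $\psi=Z$ the integral in (13) vanishes, because its integrand is odd under $\iota$. So (6) yields
$$\Xi_{t+1}-\Xi_t=O(\varepsilon^2\|v_t\|^2)\,(\rho_m+\varepsilon+\Xi_t).$$
By (12) and Grönwall's inequality, $\Xi_T=O(\rho_m+\varepsilon)=o(1)$. Now apply (13) with $\psi=\|X_q\|^2$. By (11), $K_T\succeq(2\lambda-o(1))I\succeq\lambda I$.

**Step 4: no unit grows.** Fix a unit, with trajectory $\theta_t$, and put
$$N_t=\|\theta_t\|^2-2p\varepsilon\langle u_t,\boldsymbol\phi(\theta_t)\rangle+p\varepsilon^2\|X_{u_t}(\theta_t)\|^2.$$
Let $\Delta$ denote the increment from $t$ to $t+1$, and evaluate everything on the right at time $t$. Then
$$\begin{aligned}
\Delta\|\theta\|^2&=2p\varepsilon\langle v,\boldsymbol\phi\rangle+\varepsilon^2\|X_v\|^2,\\
\Delta\langle u,\boldsymbol\phi\rangle&=\langle v+\xi,\boldsymbol\phi\rangle+\varepsilon\langle X_u+X_v,X_v\rangle+O(\varepsilon^2\|v\|^2),\\
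\Delta\|X_u\|^2&=2\langle X_u,X_v\rangle+\|X_v\|^2+O(\varepsilon\|v\|^2).
\end{aligned}$$
Combining these gives
$$\Delta N=-(p-1)\varepsilon^2\|X_v\|^2+O(\varepsilon\|\xi\|+\varepsilon^3\|v\|^2).$$
Sum over $t$, using (12), Step 3 and $N_t=\|\theta_t\|^2+O(\varepsilon)$. We get $\|\theta_{j,T}\|^2\le\|\theta_{j,0}\|^2+o(1)$, uniformly in $j$. Hence $\|\theta_{j,T}\|\le R+\frac12$, and by homogeneity $\|K_T\|\le\Lambda_0+o(1)\le\Lambda$. This completes the induction and proves the upper bound.

**Step 5: the lower bound.** By construction $\|\Psi_t(\theta)-\theta\|=O(t/m)$. So (13) gives $K_t=K_*+O(t/m)+o(1)$.

Under (1), Lemma 4.2 provides $\omega$ such that $r_0\in U_\omega$ with probability at least $1-\zeta/3$ for large $m$. For a small enough $c>0$, the residuals up to time $cm$ form an $\omega$-orbit, as at the end of Section 4.2. Hence $\mathcal L(w_t)\ge\omega^2/2$ for $t\le cm$. ∎

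### A.3 Proof of Proposition 2.3

The formula in A.2 gives $\Lambda_0=\lambda_1=2$, which proves the first claim. In this example $K_t=\|w_t\|^2/m$, and direct calculation gives
$$r_{t+1}=r_t\Big(1-h_tK_t+\frac{h_t^2r_t^2}{m}\Big),\qquad K_{t+1}=K_t+\frac{h_tr_t^2}{m}\,(h_tK_t-4).$$
Suppose $\eta\delta>2$. With probability tending to one, $\eta\delta K_0>4$. Then $K_t$ is non-decreasing and $h_tK_t\ge\eta\delta K_0>4$ for all $t$. If $r_t\to0$, then eventually $|r_{t+1}|\ge2|r_t|$. This forces $r_t=0$ at some finite time.

That event has probability zero. The pair $(r_0,K_0)$ has a density. The map $(r_t,K_t)\mapsto(r_{t+1},K_{t+1})$ is pieced together from four maps that are analytic on $\mathbb R\times(0,\infty)$, corresponding to
$$v=-\eta r,\qquad v=-\eta\delta r,\qquad v=\pm\eta\gamma/\sqrt K.$$
At $r=0$ their Jacobian determinants are $1-\eta K$, $1-\eta\delta K$ and $1-\eta^2\gamma^2/(mK)$. None vanishes identically, so preimages of null sets are null. In particular, all iterated preimages of $\{r=0\}$ are null.

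Hence $r_t\not\to0$. Then $\sum_tr_t^2=\infty$, and the recursion gives $K_t\to\infty$, that is, $\|w_t\|\to\infty$. ∎
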